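\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title[Minimax Theorems for Poverty Indices]{Minimax Theorems for Poverty Indices under a Rank Correlation Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lo and Sall represent the general poverty index by empirical processes, uniformly in time, when the Spearman correlation of the incomes at dates $s$ and $t$ is $1-O(|s-t|^{1+r})$ with $r>0$. We determine how far this hypothesis can be relaxed, for a class of indices containing those of Sen, Shorrocks and Foster--Greer--Thorbecke. In our model the paths and the marginal distribution functions are continuous, the headcount ratio lies in $[1/4,3/4]$, and no modulus in time is imposed on the marginals. With $n$ households and dates spaced by $1/m$, the minimax sup-norm risk has order $\min\{1,n^{-1/2}+\kappa(m)/n\}$. Here $\kappa(m)$ is bounded for $r>0$, of order $\log^*m$ for $r=0$, and of order $\log\log m$ for $-1<r<0$. For Sen's index, the representation holds uniformly over the model exactly when $\kappa(m)=o(n^{3/4})$. In continuous time, for any quasi-concave modulus of the ranks, the Hahn--Klass integral decides between the rate $n^{-1/2}$ and arbitrarily slow convergence of every estimator. The exponent $r=0$ falls in the second case.
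\end{abstract}

\maketitle

Poverty indices in the tradition of Sen \cite{sen} weight the deprivation of each poor household by its rank; see \cite{zheng} for a survey. When a panel of households is followed over time, the index becomes a curve. Lo and Sall \cite{ls} expand the error of the empirical curve into two empirical processes, with a remainder that is uniformly negligible. Let $Y(t)$ be the income at date $t$, $G_t$ its distribution function and $U(t)=G_t(Y(t))$ the rank. Their only quantitative hypothesis linking different dates is
\begin{equation}
\tfrac13-\E\,U(s)U(t)\le K_0|s-t|^{1+r}\quad\text{for some }r>0. \tag{HP7}
\end{equation}
The left side equals $\frac12\E(U(t)-U(s))^2$. It also equals $(1-\varrho)/12$, where $\varrho$ is the Spearman correlation of $Y(s)$ and $Y(t)$. The hypothesis enters through the tightness result of Lo \cite{lo}, so one may suspect it to be an artifact of the proof. Indeed, it is absent from the restatement in \cite[Theorem 1]{lsm}.

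The closest earlier results concern sample averages. Hahn and Klass \cite{hk} and Hahn \cite{hahn} found the best conditions on an $L^2$ modulus $\sigma$ for sample continuity and for the central limit theorem in $C[0,1]$. For quasi-concave $\sigma$, both amount to $\int_0^1\sigma(h)h^{-3/2}dh<\infty$. Kuelbs, Kurtz and Zinn \cite{kkz} give a central limit theorem for time-dependent empirical distribution functions, together with counterexamples. Blanchard, Cohen and Kontorovich \cite{bck} study how far covariances control the uniform convergence of averages of binary processes. Lower bounds for arbitrary estimators are proved in \cite{ckw}, for independent coordinates.

These works leave two questions open. When (HP7) is weakened, can another estimator succeed where the empirical index fails? And how much is lost when only finitely many dates matter? We answer both by finding the minimax rate.

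The lower bound rests on an exact coincidence of laws. In one population, households suffer brief independent dips of income on many time scales, and at some date all the sampled households in an income band happen to be down together. In another, a real shock lowers that whole band, one thin slice after another. The shock preserves the order of incomes, so a condition on ranks does not limit its speed. If each slice contains at most one sampled household and the date of the shock is random, the two samples have the same law.

Several ingredients are borrowed. Random translates of a peaked function are the classical source of counterexamples to increment conditions; see \cite{hk,hahn}. Narrowing a set of bad coordinates one observation at a time appears in \cite{bck}. Our coupling is in the spirit of the spine construction of \cite{lpp}, and statements of arbitrarily slow convergence follow the pattern of \cite{dev}.

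We now fix the notation. Time runs over $[0,1]$, and incomes are expressed in units of the poverty line. Given a weight $c$ and a deprivation function $d$, put $\gamma(y)=d(1-y)1_{(y\le1)}$. The index of a distribution function $H$ on $(0,\infty)$ is
\[
J(H)=\int_{(0,1]} c(H(1),H(y))\,\gamma(y)\,dH(y).
\]
The denominator $H_\pi$ of \cite{ls} depends only on the headcount ratio, and we absorb it in $c$. Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and let $G_{t,n}$ be the empirical distribution function of $Y_1(t),\dots,Y_n(t)$. Write $J(t)=J(G_t)$ and $J_n(t)=J(G_{t,n})$. With $q_t=G_t(1)$, set
\[
g_t=c(q_t,G_t)\gamma+1_{(0,1]}\int\partial_1c(q_t,G_t)\gamma\,dG_t,\qquad \nu_t=\partial_2c(q_t,G_t)\gamma,
\]
\[
\rho_n(t)=J_n(t)-J(t)-\int g_t\,d(G_{t,n}-G_t)-\int(G_{t,n}-G_t)\nu_t\,dG_{t,n}.
\]
Multiplied by $\sqrt n$, the last two integrals are the processes $\alpha_{t,n}(g_t)$ and $\beta_n(t,\nu_t)$ of \cite{ls}. We take $g_t$ and $\nu_t$ as they arise in the proof there; the printed statement has $\partial_1c$ in $\nu_t$. The representation then reads
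\begin{equation}
\sqrt n\,\sup_t|\rho_n(t)|\longrightarrow0\quad\text{in probability.}\tag{R}
\end{equation}
An \emph{estimator} is any family $\hat J(t)$ of measurable functions of the entire paths $Y_1,\dots,Y_n$. We write $\|\cdot\|$ for the sup-norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Outer expectations are used for non-measurable suprema.

\section{Fundamental Theorems}

Three hypotheses bear on the index, and two on a modulus $\sigma:(0,1]\to(0,\infty)$, with $\sigma(0)=0$ by convention.

\begin{itemize}
\item[(H1)] The function $d:[0,1]\to[0,1]$ is nondecreasing, and positive on $(0,1]$.
\item[(H2)] The function $c$ is bounded and measurable on $\{0\le y\le x\le1\}$. It has a Lipschitz gradient on the part where $x\ge1/8$.
\item[(H3)] On that part, $c\ge0$ and $\partial_1c\ge0$. Moreover, $c(\frac12,\frac12)>0$, or $\partial_1c(\frac12,y)>0$ for some $y<\frac12$.
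\item[(H4)] $\sigma$ is quasi-concave: $\sigma(h)$ is nondecreasing and $\sigma(h)/h$ is nonincreasing.
\item[(H5)] $\sigma(h)=O(h^a)$ for some $a>0$.
\end{itemize}

Hypotheses (H1)--(H3) cover the Foster--Greer--Thorbecke indices, where $c=1$ and $d(u)=u^\alpha$ with $\alpha\ge0$. With $d(u)=u$, they cover the Shorrocks--Thon weight $2(1-y)$ and the Kakwani weights $(k+1)(1-y/x)^k$ of integer order $k\ge1$. Sen's index is the case $k=1$.

Let $\cP(\sigma)$ be the set of laws of positive processes with continuous paths such that every $G_t$ is continuous, $\frac14\le G_t(1)\le\frac34$, and
\[
\|U(t)-U(s)\|_2\le\sigma(|t-s|),\qquad s,t\in[0,1].
\]
Let $\cP_0(\sigma)$ be the subset on which almost every path is Lipschitz and every $G_t$ has a density on $(0,\infty)$ with values in $(0,3]$.

For $x\ge1$, define
\[
\Psi(x)=\int_{1/x}^1\frac{\sigma(h)}{h^{3/2}}\,dh,\qquad\varphi(x)=\min\{\sqrt x,\Psi(x)\}.
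\]
Let $\kappa(m)$ be the least $k\ge0$ for which the iterate $\varphi^{\circ k}(m)$ is at most $2$. Finally, put
\[
T_m=\Big\{0,\frac1m,\dots,1\Big\},\qquad e_{n,m}=\min\Big\{1,\ \frac1{\sqrt n}+\frac{\kappa(m)}n\Big\}.
\]

\begin{theorem}\label{t1}
Assume (H1)--(H5). There is a constant $C$, depending only on $(c,d,\sigma)$, such that the following statements hold.

\textup{(a)} For all integers $n,m\ge1$ and every law in $\cP(\sigma)$,
\[
\E\max_{t\in T_m}|J_n(t)-J(t)|\le Ce_{n,m},\qquad\E\max_{t\in T_m}|\rho_n(t)|\le Ce_{n,m}^2.
\]

\textup{(b)} For all integers $n,m\ge1$ and every estimator $\hat J$,
\[
\sup_{P\in\cP_0(\sigma)}\E_P\max_{t\in T_m}|\hat J(t)-J(t)|\ge e_{n,m}/C.
\]

\textup{(c)} For Sen's index and any sequence $(m_n)$, we have $\sqrt n\max_{T_{m_n}}|\rho_n|\to0$ in probability, uniformly over $\cP(\sigma)$, if and only if $\kappa(m_n)=o(n^{3/4})$.
\end{theorem}

In continuous time no intermediate rate survives, and the lower bound holds at a single law which does not change with $n$.

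\begin{theorem}\label{t2}
Assume (H1)--(H4).

\textup{(a)} If $\int_0^1\sigma(h)h^{-3/2}dh<\infty$, then, uniformly over $\cP(\sigma)$,
\[
\E\sup_{t\in[0,1]}|J_n(t)-J(t)|\le Cn^{-1/2},\qquad\E\sup_{t\in[0,1]}|\rho_n(t)|\le Cn^{-1}.
\]

\textup{(b)} Suppose that the integral diverges, and let $\varepsilon_n\to0$. There is a probability measure $\Pi$ on $\cP_0(\sigma)$ with the following property. For every sequence of estimators $\hat J_n$ and $\Pi$-almost every $P$, we have $P$-almost surely
\[
\sup_{t\in[0,1]}|\hat J_n(t)-J(t)|\ge\varepsilon_n\quad\text{for all large }n.
\]
For Sen's index, $\sup_t|\rho_n(t)|\ge\varepsilon_n$ for all large $n$, in the same sense. All the marginal densities of these laws lie within a factor $3$ of the exponential density with median $1$.
\end{theorem}

\begin{remark}
The inequality in (HP7) corresponds to $\sigma(h)=\sqrt{2K_0}\,h^{(1+r)/2}$. As $x\to\infty$, $\Psi(x)$ is bounded for $r>0$, of order $\log x$ for $r=0$, and of order $x^{|r|/2}$ for $r<0$. This gives the table below, where $\log^*m$ is the number of logarithms needed to bring $m$ below $2$. Exponents $r>1$ give subclasses of the case $r=1$.
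\[
\begin{array}{c|c|c|c}
\text{exponent}&\text{order of }\kappa(m)&\text{(R) on }T_{m_n}\text{ (Sen)}&\text{rate on }[0,1]\\ \hline
0<r\le1&1&\text{always}&n^{-1/2}\\
r=0&\log^*m&\log^*m_n=o(n^{3/4})&\text{none}\\
-1<r<0&\log\log m&\log\log m_n=o(n^{3/4})&\text{none}
\end{array}
\]
So the range of exponents in (HP7) cannot be enlarged in continuous time. Only a logarithmic gain is possible: $\sigma^2(h)\asymp h\log^{-\theta}(e/h)$ suffices exactly when $\theta>2$. On a grid, every $r>-1$ gives (R) and the rate $n^{-1/2}$ with as many as $\exp\exp\sqrt n$ dates. A union bound over the dates gives only $\sqrt{(\log m)/n}$.
\end{remark}

\begin{remark}
The laws in Theorem \ref{t2}(b) satisfy the other hypotheses that \cite{ls} places on the income process. The headcount ratio stays away from $0$ and $1$. The $G_t$ are strictly increasing on $(0,\infty)$, $3$-Lipschitz, and continuous in $t$ for the sup-norm. The Glivenko--Cantelli hypothesis holds throughout $\cP(\sigma)$, as shown after \eqref{perturb}. Sen's index stays away from $0$, because the poorest quarter of the population never moves. Hence (R) fails if (HP7) is simply dropped.
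\end{remark}

\begin{remark}
Theorem \ref{t2}(a) is close to the results of \cite{hk,kkz} and is included to complete the dichotomy. The lower bounds use the fact that, as in \cite{ls}, no modulus is prescribed for $t\mapsto G_t$. If $\|G_t-G_s\|\le C|t-s|^\eta$ is known, then under (H1)--(H5), interpolating $J_n$ from $T_m$ with $m=\lceil n^{1/\eta}\rceil$ restores the rate $n^{-1/2}$. Also, the densities used for Theorem \ref{t1}(b) become small near the poverty line. We do not claim that rate under a fixed lower bound on the densities.
\end{remark}

\section{PROOFS}

Constants $C$ depend only on $(c,d,\sigma)$ and may change from line to line. We first reduce the upper bounds to the Kolmogorov distance. Let $\rho(H,G)$ be the expression defining $\rho_n(t)$, with $(H,G)$ in place of $(G_{t,n},G_t)$.

\begin{lemma}\label{taylor}
Assume (H1) and (H2). If $G$ is continuous and $q=G(1)\in[\frac14,\frac34]$, then for every $H$,
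\[
|J(H)-J(G)|\le C_1\|H-G\|,\qquad|\rho(H,G)|\le C_1\|H-G\|^2 .
\]
\end{lemma}

\begin{proof}
All terms are bounded, so we may assume $\|H-G\|\le1/8$. Taylor's formula for $c$ at $(q,G(y))$ gives
\[
\rho(H,G)=(H(1)-q)\int\partial_1c(q,G)\gamma\,d(H-G)+O(\|H-G\|^2).
\]
The functions $\partial_1c(q,G)\gamma$, $c(q,G)\gamma$ and $1_{(0,1]}$ have total variation at most $C$. Their integrals against $d(H-G)$ are therefore $O(\|H-G\|)$. Since $\partial_2c$ is bounded, both claims follow.
\end{proof}

Let $\Delta_n(t)$ be the Kolmogorov distance between the empirical law of the ranks $U_i(t)=G_t(Y_i(t))$, $i\le n$, and the uniform law. Then $\|G_{t,n}-G_t\|\le\Delta_n(t)$. We shall use an elementary stability bound (compare \cite{bm}). If $|U_i(t)-U_i(s)|\le\eta$ for all but $N$ indices $i$, then
\begin{equation}\label{perturb}
\Delta_n(t)\le\Delta_n(s)+\eta+N/n.
\end{equation}

Under a law in $\cP(\sigma)$, the map $t\mapsto G_t$ is weakly continuous, hence continuous in sup-norm by P\'olya's theorem. So $U$ and $\Delta_n$ have continuous paths. Given $\eta>0$, choose a finite grid such that $U$ oscillates by more than $\eta$ on some mesh interval with probability at most $\eta$. Then \eqref{perturb}, the strong law and the Glivenko--Cantelli theorem give $\limsup_n\sup_t\Delta_n(t)\le2\eta$ almost surely. Thus $\sup_t\Delta_n(t)\to0$ almost surely.

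\medskip
\noindent\textbf{Proof of Theorem \ref{t1}(a).} Since $\Delta_n\le1$, Lemma \ref{taylor} reduces the claim to
\begin{equation}\label{upper}
\Big\|\max_{T_m}\Delta_n\Big\|_2\le C\big(n^{-1/2}+\kappa(m)/n\big).
\end{equation}
Let $\cX=\{m2^{-j}:j\ge0\}\cap[1,\infty)$. For $x\in\cX$, put $T_x=x^{-1}\mathbb Z\cap[0,1]$ and $\pi_xt=\lfloor xt\rfloor/x$. For $x'<x$ in $\cX$ and $s\in T_{x'}$, let
\[
\Omega_s=\max\{|U(t)-U(s)|:t\in T_x,\ \pi_{x'}t=s\}.
\]
We chain through the resolutions $y\in\cX\cap(x',x]$. At resolution $y$ there are at most $y/x'$ increments, so
\begin{equation}\label{osc}
\|\Omega_s\|_2\le\sum_y\sqrt{y/x'}\,\sigma(1/y)\le2\Psi(x)/\sqrt{x'}.
\end{equation}
Here we used the first of the following consequences of (H4):
\begin{equation}\label{dyadic}
\frac{\sigma(h)}{2\sqrt h}\le\int_h^{2h}\frac{\sigma(v)}{v^{3/2}}\,dv\le\frac{\sigma(h)}{\sqrt h},\qquad 0<h\le\tfrac12.
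\end{equation}

\emph{Choice of scales.} We may take $a\le1/4$ in (H5). Put $p=2/(1-a)$. Since $\Psi(x)\le Cx^{1/2-a}$ and $(\frac12-a)p<1-a$, there is $x_*\ge4$ such that $2\Psi(x)^p\le x^{1-a}$ for $x\ge x_*$. Let $\bar x$ be the least element of $\cX$ that is at least $\max\{x_*,(4n)^{4/a}\}$, or $\bar x=m$ if there is none. In both cases $\bar x\le Cn^{4/a}$.

Set $x_0=m$. As long as $x_k>\bar x$, let $x_{k+1}$ be the least element of $\cX$ that is at least $\max\{\bar x,\Psi(x_k)^p\}$. Either $x_{k+1}=\bar x$, or
\[
4\le x_{k+1}\le2\Psi(x_k)^p\le x_k^{1-a}.
\]
So the sequence stops at some $x_L=\bar x$. Fix an integer $j$ with $(1-a)^{j-1}\le1/(2p)$. If $k+j<L$, then $x_{k+j}\le x_{k+1}^{1/(2p)}\le\varphi(x_k)$. Since $\varphi$ is nondecreasing, it follows that $L\le j\kappa(m)$.

\emph{Fine scales.} Fix $k<L$ and apply \eqref{osc} with $x=x_k$ and $x'=x_{k+1}$. It gives $\|\Omega_s\|_2\le2(x')^{-a/2}$. Call a household exceptional at $s$ if its value of $\Omega_s$ exceeds $(x')^{-a/4}$. This has probability at most $4(x')^{-a/2}\le(x')^{-a/4}/n$. Let $N_k$ be the largest number of sampled households that are exceptional at the same $s\in T_{x'}$. For integers $l\ge8/a$,
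\[
\PP(N_k\ge l)\le2(x')^{1-la/4}\le2(x')^{-la/8}\le2^{1-l}.
\]
Hence $\|N_k\|_2\le C$. As $(x')^{-a/4}\le1/n$, repeated use of \eqref{perturb} gives
\[
\max_{T_m}\Delta_n\le\max_{T_{\bar x}}\Delta_n+\frac1n\sum_{k<L}(1+N_k).
\]
The last term has $L^2$ norm at most $C\kappa(m)/n$.

\emph{Coarse scales.} For $t\in T_{\bar x}$ and $u\in[0,1]$, put $u_j=2^{-j}\lfloor2^ju\rfloor$ and $t_j=\pi_yt$ with $y=\min\{\bar x,2^j\min\cX\}$. For each $j\ge1$ there are at most $C4^j$ differences
\[
1_{(U(t_j)\le u_j)}-1_{(U(t_{j-1})\le u_{j-1})}.
\]
For any $\eta>0$, each is nonzero with probability at most $\sigma(2^{-j})^2\eta^{-2}+2\eta+2^{1-j}$. With $\eta=2^{-2aj/3}$, this is at most $C2^{-2aj/3}$.

For $N$ functions bounded by $1$ with second moments at most $v$, the largest deviation of their sample means has $L^2$ norm at most $C\{\sqrt{v\log(2N)/n}+\log(2N)/n\}$; see \cite[Lemmas 2.2.9 and 2.2.10]{vw}. At level $0$ the deviation vanishes, since $u_0\in\{0,1\}$. At level $j^*=\lceil\log_2(n\bar x)\rceil\le C\log(2n)$, we have $t_{j^*}=t$ and the mesh in $u$ is at most $1/n$. Therefore
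\[
\Big\|\max_{T_{\bar x}}\Delta_n\Big\|_2\le\frac1n+C\sum_{j=1}^{j^*}\Big(\sqrt{\frac{j2^{-2aj/3}}n}+\frac jn\Big)\le\frac C{\sqrt n}.
\]
This proves \eqref{upper}.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t2}(a).} If $\Psi$ is bounded, then $\kappa$ is bounded, and (H5) follows from \eqref{dyadic}. Let $m=2^j\to\infty$ in \eqref{upper}. Monotone convergence, the continuity of $\Delta_n$ and Lemma \ref{taylor} give the result.\qed

\medskip
We turn to the lower bounds. The construction uses only (H1)--(H4).

\medskip
\noindent\textbf{The shock.} Let $V$ be uniform on $(0,1)$. For $0<\delta\le1/16$, put
\[
D=[\tfrac12-\delta,\tfrac12+3\delta],\qquad f(v)=\big(\delta-\tfrac12|v-\tfrac12-\delta|\big)_+,\qquad\tau(v)=v-f(v).
\]
The map $\tau$ is an increasing bijection of $[0,1]$, equal to the identity outside $D$. It maps $[\frac12-\delta,\frac12+\delta]$ linearly onto $[\frac12-\delta,\frac12]$.

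We use two baseline quantile functions $Q$. The \emph{exponential} baseline is $Q(v)=-\log_2(1-v)$. The \emph{steep} baseline agrees with it on $[\frac12,1)$, and on $[0,\frac12]$ it interpolates linearly between $(0,0)$, $(\frac12-\delta,\frac12)$ and $(\frac12,1)$. In both cases $Q(\frac12)=1$ and $Q'\ge1$. Let $G$ and $G^*$ be the distribution functions of $Q(V)$ and $Q(\tau(V))$, and put
\[
\Gamma=\int_{1/2-\delta}^{1/2}\gamma(Q(v))\,dv>0.
\]
For the steep baseline, $\Gamma=2\delta\int_0^{1/2}d(u)\,du$.

\begin{lemma}\label{gap}
There are $\delta_0\in(0,\frac1{16}]$ and $\eta_0\in(0,1]$ such that, for $\delta\le\delta_0$ and either baseline:
\begin{itemize}
\item[(i)] $J((1-\theta)G+\theta G^*)-J(G)\ge\eta_0\theta\Gamma$ for $0\le\theta\le1$;
\item[(ii)] for Sen's index, $|\rho(H,\tilde G)|\ge\eta_0\delta^2$ whenever $\tilde G$ is continuous and both $\|H-G^*\|$ and $\|\tilde G-G\|$ are at most $\eta_0\delta$.
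\end{itemize}
\end{lemma}

\begin{proof}
(i) The mixture has headcount ratio $q=\frac12+\theta\delta$. Its quantile function $Q_\theta$ is at most $Q$, with equality on $(0,\frac12-\delta]$. The difference of the indices is
\begin{multline*}
\int_0^{1/2}[c(q,s)-c(\tfrac12,s)]\gamma(Q(s))\,ds\\
+\int_{1/2-\delta}^qc(q,s)[\gamma(Q_\theta(s))-\gamma(Q(s))]\,ds.
\end{multline*}
Both brackets are nonnegative, and the second integrates to $(1+\theta)\Gamma-\Gamma=\theta\Gamma$. If $c(\frac12,\frac12)>0$, the second term suffices for small $\delta$. Otherwise $\partial_1c$ is bounded below by a positive constant near some $(\frac12,y)$ with $y<\frac12$. For small $\delta$, the first term is then at least $\theta\delta\gamma(Q(\frac12-\delta))/C\ge\theta\Gamma/C$.

(ii) Put $B(H)=\int H\gamma\,dH$. Substituting $c(x,y)=2-2y/x$ in the definition of $\rho$ gives
\begin{equation}\label{senrem}
\rho(H,\tilde G)=\frac{2(H(1)-\tilde G(1))}{\tilde G(1)}\Big(\frac{B(H)}{H(1)}-\frac{B(\tilde G)}{\tilde G(1)}\Big).
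\end{equation}
We have $G^*(1)-G(1)=\delta$ and $B(G^*)-B(G)=(\frac12+O(\delta))\Gamma$. Hence
\[
\frac{B(G^*)}{G^*(1)}-\frac{B(G)}{G(1)}=\Gamma-4\delta B(G)+O(\delta^2).
\]
For the steep baseline, $\Gamma=\delta/4$ and $B(G)\to\int_0^{1/2}s(1-s)ds=1/12$ as $\delta\to0$. For the exponential baseline, $\Gamma=O(\delta^2)$ and $B(G)$ is a positive constant. So both differences in \eqref{senrem} have absolute value at least $\delta/C$ at $(G^*,G)$. Passing to $(H,\tilde G)$ changes them by at most $C\eta_0\delta$, by Lemma \ref{taylor} applied to the weight $y/x$. It remains to take $\eta_0$ small.
\end{proof}

\noindent\textbf{The dips.} The next lemma provides dips of full height whose random translates have a small $L^2$ modulus. They are flat on many short intervals, where the dips of the next scale will be placed.

\begin{lemma}\label{dips}
There is $w_*\in(0,\frac1{16}]$ with the following property. Let $w\le w_*$ and $\Psi(1/w')\ge w^{-2}$. Then $w'\le w^3$, and there are disjoint closed intervals $I_1,\dots,I_N\subset(0,w)$ of length $w'$ and Lipschitz functions $\ell_1,\dots,\ell_N:\mathbb R\to[0,1]$, vanishing outside $(0,w)$, such that:
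\begin{itemize}
\item[(i)] each $\ell_j$ is constant on each $I_k$, and $\ell_j=1$ on $I_j$;
\item[(ii)] if $\xi$ is uniform on $\{1,\dots,N\}$, then for $s,t\in[0,w]$,
\[
\PP(\ell_\xi(t)\ne0)\le w,\qquad\|\ell_\xi(t)-\ell_\xi(s)\|_2\le w\,\sigma(|t-s|).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Since $\Psi(x)\le2\sigma(1)\sqrt x$, we have $\Psi(1/w')-\Psi(w^{-3})\ge w^{-2}/2$ for small $w$. In particular $w'<w^3$. Consider the indices $i\ge0$ with $h_i=2^iw'\le w^3$, and put $b_i=\sigma(h_i)/\sqrt{h_i}$. By \eqref{dyadic}, $\sum b_i\ge w^{-2}/2$.

Let $\mathcal I$ be the set of those $i$ for which $b_k\le2^{|i-k|/4}b_i$ for all $k$. For any $j$, an index $i$ maximizing $2^{-|i-j|/4}b_i$ lies in $\mathcal I$ and satisfies $b_j\le2^{-|i-j|/4}b_i$. Summing over $j$ gives $S:=\sum_{i\in\mathcal I}b_i\ge w^{-2}/C$. For $i<k$ in $\mathcal I$,
\[
\sigma(h_i)\le2^{-(k-i)/4}\sigma(h_k),\qquad\sigma(h_k)/h_k\le2^{-(k-i)/4}\sigma(h_i)/h_i.
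\]
Summing geometric series on either side of $h$ and using (H4), we get
\begin{equation}\label{geom}
\sum_{i\in\mathcal I}\sigma(h_i)\min\{1,h/h_i\}\le C\sigma(h),\qquad 0<h\le1.
\end{equation}

Let $t_1,\dots,t_N$ be the multiples of $2w'$ in $[w/4,3w/4]$, so that $N\ge w/(8w')$. Put $I_j=[t_j,t_j+w']$. Let $\omega$ be the continuous function equal to $2kw'$ on $[2kw',(2k+1)w']$ for each integer $k$, and linear in between. It is $2$-Lipschitz, and $|\omega(t)-t|\le w'$. Define
\[
\ell_j(t)=\frac1S\sum_{i\in\mathcal I}b_i\Big(1-\frac{|\omega(t)-t_j|}{h_i}\Big)_+ .
\]
Property (i) and the condition on the support are immediate. For fixed $t$, at most $2h_i/w'$ of the $t_j$ satisfy $|\omega(t)-t_j|<h_i$. This is a fraction at most $16h_i/w\le w$ of them. Taking the largest $i$ proves the first part of (ii). With $h=|t-s|$, the same count and \eqref{geom} give
\[
\|\ell_\xi(t)-\ell_\xi(s)\|_2\le\frac1S\sum_{i\in\mathcal I}b_i\sqrt{\frac{32h_i}w}\min\Big\{1,\frac{2h}{h_i}\Big\}\le Cw^{3/2}\sigma(h).
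\]
This is at most $w\sigma(h)$ if $w_*$ is small.
\end{proof}

\noindent\textbf{The process on one time window.} A \emph{route} breaks the shock into $K$ steps. It is a sequence $0=\zeta_0,\zeta_1,\dots,\zeta_K=1$ of nonincreasing Lipschitz functions from $D$ to $[0,1]$. Put $\tau_k(v)=v-\zeta_k(v)f(v)$ on $D$ and $\tau_k(v)=v$ elsewhere. These are increasing bijections of $[0,1]$ with slopes at least $1/2$. Let $A\ge2$ bound their slopes from above, and put $\mu_k=\tau_k\circ\tau_{k-1}^{-1}$.

Take lengths $w_0,\dots,w_K$ such that
\begin{equation}\label{scales}
\begin{gathered}
w_0\le\min\Big\{w_*,\ \frac1{2(2A)^K},\ \frac{\eta_0}8,\ \frac{\eta_0\Gamma}{16C_1\delta}\Big\},\\
\Psi(1/w_k)\ge w_{k-1}^{-2}\quad(1\le k\le K).
\end{gathered}
\end{equation}
Then $\sum w_k\le2w_0$. A \emph{window} is a closed time interval of length $w_0$, which we call the node of level $0$. To each node $v$ of level $k-1<K$, apply a translate of Lemma \ref{dips} with $(w,w')=(w_{k-1},w_k)$. This gives functions $\ell_{v,j}$ and intervals of length $w_k$. These intervals are the children of $v$, and they have level $k$. Nodes of level $K$ are called leaves.

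A household carries the variable $V$ and, for each node $v$ that is not a leaf, a label $\xi_v$ naming a child of $v$. The window is in one of the following \emph{states}, which is common to the whole population.
\begin{itemize}
\item In the \emph{quiet} state, the labels are uniform, and independent of one another and of $V$.
\item In state $z$, where $z$ is a leaf, let $v_0\supset\dots\supset v_K=z$ be the nodes containing $z$. For each $k$, the label at $v_{k-1}$ names $v_k$. The other labels are as in the quiet state.
\end{itemize}
Put $\lambda_k(t)=\sum_v\ell_{v,\xi_v}(t)$, the sum running over the nodes of level $k-1$. Define $X_0(t)=V$ and
\[
X_k(t)=(1-\lambda_k(t))X_{k-1}(t)+\lambda_k(t)\,\mu_k(X_{k-1}(t)),\qquad X=X_K.
\]
The paths of $X$ are Lipschitz and equal $V$ at both ends of the window. They stay in $D$ if $V\in D$, and are constant otherwise.

\begin{lemma}\label{window}
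In every state, for $s$ and $t$ in the window:
\begin{itemize}
\item[(i)] $X(t)$ has a density on $(0,1)$ with values in $[7/(8A),3]$;
\item[(ii)] the rank process $U$ of $X$ satisfies $\|U(t)-U(s)\|_2\le8w_0\sigma(|t-s|)$.
\end{itemize}
Moreover, $\PP(X(t)\ne V)\le8\delta w_0$ in the quiet state, while in state $z$ we have $X(t)=\tau(V)$ for $t\in z$.
\end{lemma}

\begin{proof}
We prove (i) for every $X_k$. Given the labels, $X_k(t)$ is an increasing function of $V$ with slope at least $(2A)^{-K}$. Let $j$ be the number of nodes among $v_0,\dots,v_{k-1}$ that contain $t$, with $j=0$ in the quiet state. Then $\lambda_l(t)=1$ for $l<j$, and $\lambda_j(t)$ is not random if $j\ge1$. For $j<l\le k$ we have $\PP(\lambda_l(t)\ne0)\le w_{l-1}$.

So, on an event of probability at least $1-2w_0$ that depends only on the labels,
\[
X_k(t)=(1-\lambda_j(t))\tau_{j-1}(V)+\lambda_j(t)\tau_j(V),
\]
to be read as $V$ if $j=0$. This bijection has slopes in $[\frac12,A]$. The density of $X_k(t)$ therefore lies between $(1-2w_0)/A$ and $2+2w_0(2A)^K\le3$. The last sentence of the lemma follows from the same description, since $\PP(V\in D)=4\delta$.

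For (ii) we use the following fact. Let $R$ and $R'$ have continuous distribution functions $F$ and $F'$, where $F$ is $3$-Lipschitz. Then
\begin{equation}\label{rank}
\|F(R)-F'(R')\|_2\le2\|F(R)-F(R')\|_2\le6\|R-R'\|_2.
\end{equation}
Indeed, $F'(R')$ has the law of $F(R)$ and is comonotone with $F(R')$. The comonotone coupling minimizes the $L^2$ distance, so $\|F'(R')-F(R')\|_2\le\|F(R)-F(R')\|_2$.

Let $U^{(k)}$ be the rank process of $X_k$, and put $W_k=U^{(k)}-U^{(k-1)}$. Outside the interiors of the nodes of level $k-1$, we have $\lambda_k=0$ and so $W_k=0$. In state $z$, $W_k$ also vanishes on $v_{k-1}$. There both $X_{k-1}(t)$ and $X_k(t)$ are nonrandom increasing functions of $V$, so both ranks equal $V$.

On any other node of level $k-1$, the label is uniform and $X_{k-1}$ is constant in time, by Lemma \ref{dips}(i). Also $|\mu_k(x)-x|\le4\delta\le\frac14$. For $s,t$ in such a node, \eqref{rank} and Lemma \ref{dips}(ii) give
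\[
\|W_k(t)-W_k(s)\|_2\le2w_{k-1}\sigma(|t-s|).
\]
For general $s,t$, pass through the endpoints of their nodes that lie between them. Since $W_k=0$ there, the bound at most doubles. Summing over $k$ proves (ii).
\end{proof}

We say that the route \emph{separates} $V_1,\dots,V_n$ if, for each $k$, there is at most one $i$ with $\tau_k(V_i)\ne\tau_{k-1}(V_i)$. Superscripts will denote households.

\begin{lemma}\label{couple}
Condition on values $V_1,\dots,V_n$ that the route separates. Then the law of the $n$ paths in the quiet state is the average, over the leaves $z$, of their law in state $z$. Furthermore, in the quiet state there is always a leaf on which $X^i=\tau(V_i)$ for all $i\le n$.
\end{lemma}

\begin{proof}
Let $i(k)$ be the household moved at step $k$, or $i(k)=1$ if there is none. Draw all the labels as in the quiet state. Starting from the window $v_0$, let $v_k$ be the child of $v_{k-1}$ named by household $i(k)$. The leaf $z=v_K$ is uniform. Given $z$, the labels at nodes other than $v_0,\dots,v_{K-1}$ are still independent and uniform. Now overwrite every household's label at $v_{k-1}$ so that it names $v_k$, for all $k$. Given $z$, the new labels have the law of state $z$.

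It remains to see that no path has changed. We show by induction that $X_k^i$ is unchanged and equals $\tau_k(V_i)$ on $v_k$. This is clear for $k=0$. Outside $v_{k-1}$, the function $\lambda_k^i$ is unchanged. On $v_{k-1}$, we have $X_{k-1}^i=\tau_{k-1}(V_i)$. For $i\ne i(k)$, this value equals $\tau_k(V_i)$ and is a fixed point of $\mu_k$, so the label plays no role. For $i=i(k)$, the label was not altered, and $\lambda_k^i=1$ on $v_k$. This completes the induction and proves both assertions.
\end{proof}

\noindent\textbf{Separating routes.} Cut $D$ into $M\ge2$ equal cells. For $1\le j\le M$, let $\chi_j$ be the continuous function that decreases linearly from $1$ to $0$ across the $j$th cell and is constant on either side. Put $\chi_0=0$ and $\chi_{M+1}=1$. Call the sample \emph{spaced} if any two of its points $V_i$ in $D$ are more than two cell lengths apart. Then
\begin{equation}\label{spaced}
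\PP(\text{the sample is not spaced})\le\binom n2\,4\delta\,\frac{16\delta}M\le\frac{32n^2\delta^2}M.
\end{equation}

A \emph{short route} has $\zeta_k=\chi_{j_k}$ with $0=j_0\le\dots\le j_K=M+1$. There are at most $(M+2)^K$ of them, and their slopes are at most $\frac32+\frac M4\le M$. A spaced sample with at most $K$ points in $D$ is separated by one of them: choose a cell between each pair of consecutive points, and let the remaining $j_k$ equal $M+1$.

The \emph{long route} runs through the functions $(l+\chi_j)/M$, for $0\le l<M$ and $0\le j\le M+1$, in the lexicographic order of $(l,j)$. Its slopes are at most $\frac32+\frac14\le2$. Consecutive terms differ on at most two adjacent cells, so this route separates every spaced sample.

\medskip
\noindent\textbf{From windows to a prior.} Place disjoint windows in $(0,1)$, each with its own $\delta\le\delta_0$, route, lengths and state. A household uses the same $V$ in all the windows, with independent labels. Put $X(t)=V$ outside the windows, and $Y(t)=Q(X(t))$ for a single baseline $Q$.

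The processes $X$ and $Y$ have the same ranks. By Lemma \ref{window}, passing through endpoints of windows as before, these ranks have modulus at most $16w_*\sigma\le\sigma$. The headcount ratio lies in $[\frac7{16},\frac{11}{16}]$. Since $Q'\ge1$, the densities lie in $(0,3]$. So the law of $Y$ belongs to $\cP_0(\sigma)$, provided that almost every household moves in only finitely many windows.

Let the prior $\Pi$ choose the states independently. Each window is quiet with probability $\frac12$, and otherwise its state is a uniform leaf. In a quiet window, Lemmas \ref{taylor} and \ref{window} and condition \eqref{scales} give
\begin{equation}\label{quiet}
\|G_t-G\|\le8\delta w_0\le\eta_0\delta,\qquad J(t)\le J(G)+\tfrac12\eta_0\Gamma.
\end{equation}
In state $z$, Lemma \ref{gap} gives $J(t)=J(G^*)\ge J(G)+\eta_0\Gamma$ for $t\in z$.

Mark one date in each leaf. Given an estimator $\hat J$, declare a window quiet if $\hat J\le J(G)+\frac34\eta_0\Gamma$ at all its marked dates, and not quiet otherwise. The declaration is correct whenever the error at those dates is less than $\eta_0\Gamma/4$.

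Given $V_1,\dots,V_n$, the pairs formed by the state of a window and the paths on it are independent across windows. Suppose that $R$ windows, chosen as a function of $V_1,\dots,V_n$, share the same $\delta$ and have separating routes. By Lemma \ref{couple}, the indicators that these windows are quiet remain independent fair bits given the whole sample. Hence, under the prior and on the event that such windows exist,
\begin{equation}\label{test}
\PP\big(|\hat J-J|<\eta_0\Gamma/4\text{ at all their marked dates}\ \big|\ V_1,\dots,V_n\big)\le2^{-R}.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}(b).} First take the exponential baseline, $\delta=\delta_0$ and $\theta=n^{-1/2}$. Consider constant paths with marginal $G$ or $(1-\theta)G+\theta G^*$. Both laws lie in $\cP_0(\sigma)$, and the $\chi^2$ divergence of the second from the first is at most $4\delta\theta^2\le1/(4n)$. The total variation distance between the samples is thus at most $\frac12(e^{1/4}-1)^{1/2}<\frac12$. By Lemma \ref{gap}(i), the maximal risk is at least $n^{-1/2}/C$.

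Now put $K=\min\{n,\lfloor(\kappa(m)-1)/3\rfloor\}$. If $K$ is below a fixed constant, then $e_{n,m}\le Cn^{-1/2}$ and we are done. So let $K$ be large. Take the steep baseline with
\[
\delta=\delta_0K/n,\qquad M=A=K^2.
\]
Put $y_l=\varphi^{\circ l}(m)$ for $l\le3K$, and $w_k=1/y_{2(K-k)}$. We have $y_{3K}>2$ and $y_l\ge y_{l+1}^2$. Hence $w_0\le2^{-2^K}$. Also $\Psi(y_l)\ge y_{l+1}\ge y_{l+2}^2$, and $\Gamma/\delta$ is a constant. So \eqref{scales} holds for large $K$.

For large $K$ we also have $(K^2+2)^Kw_0<1$, so we can place one window for every short route. The leaves have length $w_K=1/m$, so the marked dates can be taken in $T_m$.

The expected number of sample points in $D$ is $4\delta n\le K/4$. By Markov's inequality and \eqref{spaced}, some window has a separating route with probability at least $1-\frac14-\frac18=\frac58$. By \eqref{test} with $R=1$, the Bayes risk is at least
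\[
\frac5{16}\cdot\frac{\eta_0\Gamma}4\ge\frac K{Cn}\ge\frac1{C'}\min\Big\{1,\frac{\kappa(m)}n\Big\}.
\]
Together with the first bound, this proves (b).\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t1}(c).} Sufficiency follows from (a). Conversely, suppose that $\kappa(m_n)/n^{3/4}$ stays away from $0$ along a subsequence. Use the windows just constructed, all in the quiet state. Then $\sqrt n\,\delta^2$ stays away from $0$ along that subsequence.

By Lemma \ref{couple}, with probability at least $\frac58$ there is a date $t\in T_{m_n}$ at which $G_{t,n}$ is the empirical distribution function $G_n^*$ of the variables $Q(\tau(V_i))$. These are independent with distribution function $G^*$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} gives
\begin{equation}\label{dkw}
\PP(\|G_n^*-G^*\|>\eta_0\delta)\le2\exp(-2n\eta_0^2\delta^2).
\end{equation}
By \eqref{quiet} and Lemma \ref{gap}(ii), we get $\max_{T_{m_n}}|\rho_n|\ge\eta_0\delta^2$ with probability at least $\frac58-o(1)$.\qed

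\medskip
\noindent\textbf{Proof of Theorem \ref{t2}(b).} Take the exponential baseline, and write $\Gamma(\delta)$ for $\Gamma$. Choose $\delta_n\le\delta_0$ tending to $0$ so slowly that, for large $n$,
\[
\eta_0\Gamma(\delta_n)/4\ge\varepsilon_n,\qquad\eta_0\delta_n^2\ge\varepsilon_n,\qquad\delta_n\ge n^{-1/4}.
\]
For each $n\ge2$, place $n$ windows in $(2^{-n},2^{1-n})$. Give each of them the parameter $\delta_n$ and the long route with $M=n^4$ and $A=2$. Since $\Psi$ is unbounded, lengths satisfying \eqref{scales} exist with $w_0$ as small as needed.

The sets $D$ shrink to the point $\frac12$. A household with $V\ne\frac12$ therefore moves in only finitely many windows, and $\Pi$ is carried by $\cP_0(\sigma)$. By Lemma \ref{window}(i), $dG_t/dG$ lies in $[\frac13,3]$.

By \eqref{spaced}, the points $V_1,\dots,V_n$ are spaced for the $n$th group of windows with probability at least $1-n^{-2}$. Apply \eqref{test} with $R=n$. For large $n$, outside an event of probability at most $n^{-2}+2^{-n}$, the estimator $\hat J_n$ errs by at least $\varepsilon_n$ at a marked date of this group.

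For Sen's index, the $n$th group contains a quiet window with probability $1-2^{-n}$. Lemma \ref{couple}, \eqref{quiet}, \eqref{dkw} and Lemma \ref{gap}(ii) then give $|\rho_n|\ge\varepsilon_n$ at a marked date. For large $n$, the exceptional probability is at most $n^{-2}+2^{-n}+2\exp(-2\eta_0^2\sqrt n)$.

All these probabilities refer to the joint law of the states and the sample, and they are summable. The Borel--Cantelli lemma and Fubini's theorem complete the proof.\qed

\end{document}
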